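\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\B}{\mathcal B}

\title{Joint Efficiency in the Sequential Certification of\\
Product Targets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Skiredj, Skiredj
and El Fallah Seghrouchni (2026) on certifying a partially identified product
of centered Bernoulli means. When the product vanishes, their policy has
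asymptotically optimal expected cost as the risk $\delta$ and the precision
$g$ tend to zero together, provided that
$\log\{e+\log(1/g)\}=o(\log(1/\delta))$. The original proof controls the
relative error of every estimated allocation weight. We compare only
information values, through one inequality that holds for all allocations and
follows from two Taylor bounds. Last exit times then bound the cost on each
sample path, and one estimate covers accurate and inaccurate pilots alike. The
policy and hypotheses are unchanged, every conclusion is retained, and the
argument also gives a rate of convergence.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An allocation estimated from data need not be shown close to the optimal one.
It is enough to show that it collects almost as much information. We apply
this observation to the certification problem of \citet{skiredj2026},
hereafter SSE. An auditor buys Bernoulli observations and must report, with
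risk $\delta$, a target that depends on the product of their centered means
and on an unobserved gate. At a vanishing product, the best information per
unit cost is a number $D$ that tends to zero with the requested precision.
The main result of SSE, their Theorem~10.4, states that a doubling pilot
followed by a frozen allocation has expected cost $(1+o(1))\log(1/\delta)/D$
under an iterated-logarithm condition.

The difficulty is that every error must be small relative to $D$, while the
pilot locates the means only to within $o(\sqrt D)$. SSE differentiate the
implicit equations for $D$ and for the optimal weights, and deduce that each
estimated weight is correct in ratio. They then bound the weights from below
in order to prove stability of the stopping statistic. Inaccurate pilots
require a further cost analysis of a second stopping test.

Our simplification has three parts. First, a single inequality
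(Lemma~\ref{lem:transfer}) shows that moving the means by $t\sqrt d$ changes
an information value $d$ by $O(td)$, whatever the allocation. It controls the
length of the pilot, the quality of the frozen allocation and the stopping
statistic. Second, we bound the cost of each stage pathwise by a last exit
time. The resulting estimate holds for every frozen allocation, so inaccurate
pilots need no analysis of their own. Third, the matching lower bound follows
from Jensen's inequality at fixed risk and precision.

\paragraph{How to read the paper.}
Section~\ref{sec:model} fixes the model and the two stopping tests.
Section~\ref{sec:information} contains the information game, the key lemma and
the lower bound. Section~\ref{sec:concentration} collects the concentration
facts, and Section~\ref{sec:joint} defines the policy and proves
Theorem~\ref{thm:main}. A reader who knows SSE needs only
Lemmas~\ref{lem:transfer} and~\ref{lem:exit} and Proposition~\ref{prop:lower}
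before that proof. No result of SSE is assumed.

\paragraph{Closest prior work.}
The model, policy and limit theorem belong to SSE, whose proof is the only
earlier one we know. Propositions~\ref{prop:root} and~\ref{prop:coverage}
condense their arguments for the inverse-KL formula and for coverage; the
mixture method used in the latter is classical \citep{kaufmann2021}.
Comparing game values instead of weights is an established device. It appears
in the analysis of Track-and-Stop by \citet{poiani2026}, and in
Proposition~8.2 of SSE at fixed precision. In both, the error is linear in the
perturbation of the means, which is too large at scale $\sqrt D$. For the
quadratic game of Gaussian observations, \citet{tuynman2025} prove relative
stability of the optimal value at that scale. Lemma~\ref{lem:transfer} is a
Bernoulli counterpart for each allocation. Its proof adapts the usual argument
that a nonnegative function with bounded second derivative has a Lipschitz
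square root \citep{glaeser1963}. Last exit times of estimators are studied by
\citet{hjort1992}, and SSE use the maximal inequality behind
Lemma~\ref{lem:exit} for another purpose in their Corollary~8.3. Our lower
bound adapts the three-point argument of \citet{hoeffding1960} to priced
queries. What we claim is the proof obtained by combining these tools.

\section{Experiment and stopping tests}
\label{sec:model}
\subsection{Model and identified interval}
There are $r$ tickets. Each query to ticket $j$ has price $c_j>0$ and yields
an independent $\operatorname{Bern}(\theta_j)$ observation. For a known
$\rho\in[0,1/2)$, the target is
\[
 F=\gamma P(\theta)+\xi,\qquad P(\theta)=\prod_{j=1}^r(2\theta_j-1),
\]
where the gate parameters $\gamma\in[\rho,1-\rho]$ and $\xi\in[-\rho,\rho]$
do not affect the data. The targets compatible with $\theta$ therefore form
the interval $I(\theta)$ with center $P(\theta)/2$ and half-width
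$\rho+(1/2-\rho)|P(\theta)|$. Fix an accuracy $\varepsilon\in(\rho,1)$ and a
risk $\delta\in(0,1/4)$, and put
\[
 L=\log(1/\delta),\qquad g=\frac{\varepsilon-\rho}{1-\rho},\qquad
 \B=\{x\in(0,1)^r:|P(x)|\ge g\}.
\]
Call $\theta$ \emph{strict} if $I(\theta)$ has length below $2\varepsilon$.
The largest compatible $|F|$ is $\rho+(1-\rho)|P(\theta)|$, so the answer zero
is accurate for all gates exactly when $|P(\theta)|\le g$.

An auditor queries adaptively, stops at a time $\tau$ having spent $C_\tau$,
and returns $\widehat F$. It is \emph{globally honest} if
$\Pp(\tau<\infty,\ |\widehat F-F|>\varepsilon)\le\delta$ for all
$\theta\in[0,1]^r$ and all gates.

Throughout, $a_0\in(0,1/2)$ is fixed and $\|\cdot\|$ is the maximum norm. The
letter $K$ denotes a positive constant that depends only on $(r,c,a_0)$ and
may change between occurrences.

\subsection{The zero test and the rectangle test}
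Let $\kl$ be Bernoulli relative entropy. Given counts $n_j$ and sample means
$\widehat\theta_j$, put $V(x)=\sum_jn_j\kl(\widehat\theta_j,x_j)$. A boundary
$\beta\ge0$ defines two tests.
\begin{itemize}
\item The \emph{zero test} returns $0$ if $Z:=\inf_{x\in\B}V(x)>\beta$.
\item The \emph{rectangle test} takes the union of $I(x)$ over all
$x\in[0,1]^r$ with $|x_j-\widehat\theta_j|\le\sqrt{\beta/(2n_j)}$ for every
$j$. If this interval has length at most $2\varepsilon$, it returns the
midpoint.
\end{itemize}
Since $V:[0,1]^r\to[0,\infty]$ is continuous, $Z$ is unchanged if $\B$ is
defined by a strict inequality, as in SSE, or replaced by its closure.
\emph{Neither test errs when $V(\theta)\le\beta$.} Indeed, $|P(\theta)|>g$
would then give $Z\le\beta$, and Pinsker's inequality $\kl(p,x)\ge2(p-x)^2$
puts $\theta$ in the rectangle.

\section{Information at cancellation}
\label{sec:information}
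For $p\in(0,1)^r$ and a probability vector $w$ of cost fractions, define
\[
 J_w(p)=\inf_{x\in\B}\sum_j\frac{w_j}{c_j}\kl(p_j,x_j),\qquad
 J_*(p)=\sup_wJ_w(p).
\]
Both vanish on $\B$. Also, for $a>0$,
\begin{equation}\label{eq:monotone}
 w\ge aw'\ \text{coordinatewise}\quad\Longrightarrow\quad J_w\ge aJ_{w'}.
\end{equation}

\subsection{The inverse-KL root}
For $m,v\in[0,1)$ write
\[
 \phi(m,v)=\kl\Big(\frac{1+m}2,\frac{1+v}2\Big)
          =\int_m^v\frac{u-m}{1-u^2}\,du .
\]
Suppose that $|P(p)|<g$, and let $m_j=|2p_j-1|$. For $d>0$, define
$v_j(d)\in(m_j,1)$ by $\phi(m_j,v_j(d))=c_jd$. The product $\prod_jv_j(d)$
increases continuously from $|P(p)|$ to $1$, so it equals $g$ at a unique
point $d=D(p)$. With $v_j=v_j(D(p))$, put
\[
 \sigma_j=\frac{v_j(v_j-m_j)}{1-v_j^2},\qquad
 w_j^*(p)=\frac{c_j/\sigma_j}{\sum_ic_i/\sigma_i}.
\]

\begin{proposition}[The root is the value of the game]\label{prop:root}
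If $p\in(0,1)^r$ and $|P(p)|<g$, then
\[
 J_*(p)=J_{w^*(p)}(p)=D(p)\le\phi(0,g^{1/r})/\min_jc_j .
\]
If moreover $p_1=1/2$, then $D(p)\ge g^2/(2c_1)$.
\end{proposition}
\begin{proof}
Take $x$ with $|2x_j-1|=v_j$ and with $x_j$ on the same side of $1/2$ as
$p_j$. Then $x\in\B$ and $\kl(p_j,x_j)=c_jD(p)$ for all $j$, so
$J_*(p)\le D(p)$.

Conversely, $u\,\partial_u\phi(m_j,u)=u(u-m_j)/(1-u^2)$ is nonpositive up to
$m_j$, increases afterwards, and equals $\sigma_j$ at $v_j$. Hence $v_j$
minimizes $\phi(m_j,u)-\sigma_j\log u$. For any $x\in\B$, with
$u_j=|2x_j-1|$, this gives
\[
 \kl(p_j,x_j)\ge\phi(m_j,u_j)\ge c_jD(p)+\sigma_j\log(u_j/v_j).
\]
The first step reflects $x_j$, if necessary, to the side of $p_j$. Multiply by
$w_j^*/c_j$ and sum. The logarithms add up to a positive multiple of
$\log(|P(x)|/g)\ge0$, so $J_{w^*(p)}(p)\ge D(p)$.

Finally, some $v_j$ is at most $g^{1/r}$, and $\phi(m_j,v_j)\le\phi(0,v_j)$.
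If $m_1=0$, then $c_1D(p)=\phi(0,v_1)\ge v_1^2/2\ge g^2/2$.
\end{proof}

\subsection{One stability inequality for all allocations}
The first derivative of $\kl(\cdot,x)$ is unbounded in $x$, but its second
derivative does not depend on $x$. Nonnegativity lets us cancel the first
derivative. We therefore need neither to locate the minimizing alternative nor
to bound the weights from below.

\begin{lemma}[Transfer of information]\label{lem:transfer}
Let $\theta\in[a_0,1-a_0]^r$, $0<t\le1$, $0<d\le a_0^2/9$ and
$\|p-\theta\|\le t\sqrt d$. Let $J$ be $J_*$ or any $J_w$. If $J(p)=d$ or
$J(\theta)=d$, then
\[
 |J(p)-J(\theta)|\le Ktd .
\]
\end{lemma}
\begin{proof}
Let $(y,z)$ be either $(p,\theta)$ or $(\theta,p)$. Fix $x\in\B$ and $j$, and
put $f=\kl(\cdot,x_j)$ and $h=y_j-z_j$. The points $y_j$, $z_j$ and $z_j-h/t$
are within $2\sqrt d$ of $\theta_j$. They thus lie in $[a_0/3,1-a_0/3]$, where
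$f''(u)=1/\{u(1-u)\}\le M:=6/a_0$. By Taylor's theorem,
\begin{align*}
 f(y_j)&\le f(z_j)+hf'(z_j)+Mh^2/2,\\
 0\le f(z_j-h/t)&\le f(z_j)-hf'(z_j)/t+Mh^2/(2t^2).
\end{align*}
Add $t$ times the second line to the first, and use $h^2\le t^2d$:
\[
 \kl(y_j,x_j)\le(1+t)\kl(z_j,x_j)+Mtd .
\]
Sum with weights $w_j/c_j$, take the infimum over $x$ and, for $J_*$, the
supremum over $w$. We obtain $J(y)\le(1+t)J(z)+Ktd$ for both orders of
$(p,\theta)$, which implies the claim.
\end{proof}

\subsection{A lower bound at fixed risk and precision}
\begin{proposition}[The cost of honesty]\label{prop:lower}
Let $\theta\in(0,1)^r$ satisfy $P(\theta)=0$ and $D=D(\theta)\le1$. Every
globally honest auditor has $D\,\E_\theta C_\tau\ge L-K\sqrt L$.
\end{proposition}
\begin{proof}
We may assume that $\theta_1=1/2$ and $\E C_\tau<\infty$. For $d\in(D,2)$,
choose $x^+$ and $x^-$ with $|2x_j^\pm-1|=v_j(d)$ as follows. For $j\ge2$,
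take $x_j^+=x_j^-$ on the side of $\theta_j$. Choose the first coordinates so
that $P(x^+)>g$ and $P(x^-)<-g$. Then $\kl(\theta_j,x_j^\pm)=c_jd$ for all
$j$. With the extreme gates, $\widehat F\le0$ is an error at $x^+$, and
$\widehat F>0$ is an error at $x^-$.

Let $\Lambda_\pm$ be the log-likelihood ratio of $\theta$ to $x^\pm$ at time
$\tau$. Changing measure,
\[
 \E e^{-\max(\Lambda_+,\Lambda_-)}
 \le\E[e^{-\Lambda_+};\widehat F\le0]+\E[e^{-\Lambda_-};\widehat F>0]
 \le2\delta .
\]
Jensen's inequality gives $\E\max(\Lambda_+,\Lambda_-)\ge L-\log2$. If $S$ is
the number of successes minus the number of failures on ticket $1$, then
\[
 \max(\Lambda_+,\Lambda_-)
 =\tfrac12(\Lambda_++\Lambda_-)+|S|\operatorname{artanh}v_1(d).
\]
Optional stopping gives $\E\Lambda_\pm=d\,\E C_\tau$ and
$\E S^2\le\E C_\tau/c_1$. For $v=v_1(d)$ we have
$\operatorname{artanh}^2v\le v^2/(1-v^2)=e^{2c_1d}-1\le Kd$. Letting
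$d\downarrow D$, we find that $y=D\,\E C_\tau$ satisfies
$y+K\sqrt y\ge L-\log2$. Either $y\ge L$ or $\sqrt y\le\sqrt L$, and the
claim follows in both cases.
\end{proof}

\section{Simultaneous coverage and last exit times}
\label{sec:concentration}
We use three standard inequalities. Ville's inequality states that a
nonnegative supermartingale started at $1$ ever reaches $y>0$ with probability
at most $1/y$ \citep{ville1939}. For a Bernoulli variable $X$ with mean $\mu$,
and the mean $\overline X_n$ of $n$ independent copies, \citet{hoeffding1963}
gives
\begin{equation}\label{eq:hoeffding}
 \E e^{a(X-\mu)}\le e^{a^2/8}\quad(a\in\mathbb R),\qquad
 \Pp\{n\kl(\overline X_n,\mu)>y\}\le2e^{-y}\quad(y\ge0).
\end{equation}
Let $\mathcal L(x)$ be the likelihood of the observations so far. For a prior
$\pi$ on $[0,1]^r$, put
$R_\pi=\log\{\max_x\mathcal L(x)/\int\mathcal L\,d\pi\}\ge0$, and write $R_0$
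when $\pi$ is uniform. Since
$\int_0^1\binom ni x^i(1-x)^{n-i}\,dx=1/(n+1)$ and the integrand is at most
$1$, we have $R_0\le\sum_j\log(n_j+1)$.

\begin{proposition}[Mixture and checkpoint boundaries]\label{prop:coverage}
Let $\theta\in[0,1]^r$ and $\zeta,\lambda\in(0,1)$. Each of the following
holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] For a fixed prior $\pi$ and adaptive queries,
$V(\theta)\le\log(1/\zeta)+R_\pi$ at all times.
\item[(b)] For deterministic counts $n_j(s)$, at every checkpoint
$s=0,1,\ldots$,
\[
 V(\theta)\le b_s(\zeta):=\frac1\lambda
 \Big\{\log\frac{(s+1)(s+2)}\zeta+r\log\frac2{1-\lambda}\Big\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), apply Ville's inequality to
$e^{V(\theta)-R_\pi}=\int\mathcal L\,d\pi/\mathcal L(\theta)$. This mixture of
likelihood ratios is a nonnegative supermartingale, also when $\theta$ is on
the boundary of the cube. For (b), integrating the tail in
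\eqref{eq:hoeffding} bounds
$\E\exp\{\lambda n_j\kl(\widehat\theta_j,\theta_j)\}$ by $2/(1-\lambda)$.
By independence and Markov's inequality, checkpoint $s$ fails with probability
at most $\zeta/\{(s+1)(s+2)\}$. The sum over $s$ is $\zeta$.
\end{proof}

For one infinite stream per ticket, with running means $\overline X_{j,n}$,
define the last exit time
\[
 \nu(u)=\sup\{n\ge1:|\overline X_{j,n}-\theta_j|>u\text{ for some }j\},
 \qquad\sup\emptyset=0 .
\]
Once all counts exceed $\nu(u)$, the sample means are within $u$ of $\theta$.

\begin{lemma}[Mean last exit time]\label{lem:exit}
For every $u>0$, $\E\nu(u)\le r/u^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:hoeffding}, the $2r$ processes
$\exp\{\pm4un(\overline X_{j,n}-\theta_j)-2nu^2\}$ are supermartingales.
If $\nu(u)\ge m\ge1$, one of them exceeds $e^{2mu^2}$. By Ville's inequality,
$\E\nu(u)\le2r\sum_{m\ge1}e^{-2mu^2}\le r/u^2$.
\end{proof}

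\section{The precision-aware policy and its joint efficiency}
\label{sec:joint}
\subsection{The policy}
The following is the calibrated policy of SSE. Its parameters are
\begin{gather*}
 H=\sqrt L+\log\{e+\log(1/g)\},\qquad q=\max\{1,(L/H)^{1/4}\},\\
 h_k=H+3\log(k+2)+\log(8r),\qquad\lambda=1-1/\max\{2,\lceil L\rceil\},\\
 \kappa=\min\{0.2,L^{-1/8}\},\qquad\eta=\min\{0.15,L^{-1/4}\}.
\end{gather*}

\paragraph{Pilot.}
Round $k=0,1,\ldots$ brings each ticket to $2^k$ observations and runs the
rectangle test with boundary $\log(2/\delta)+R_0$. Let $\widehat\theta^{(k)}$
be the vector of sample means. Clip its coordinates to $[\ell_k,1-\ell_k]$,
where $\ell_k=1/\{2(2^k+1)\}$, and call the result $p^{(k)}$. If no answer has
been returned, the main stage begins at the first round in which
\begin{equation}\label{eq:trigger}
 |P(p^{(k)})|<g/2\qquad\text{and}\qquad2^kD(p^{(k)})\ge qh_k .
\end{equation}

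\paragraph{Main stage.}
With $\widehat w=w^*(p^{(k)})$, freeze
\[
 w_j=(1-\kappa)\widehat w_j+\kappa/r,\qquad
 \bar c=\Big(\sum_iw_i/c_i\Big)^{-1},\qquad\alpha_j=\bar c\,w_j/c_j .
\]
Let $N_0=16$ and $N_{s+1}=\lceil(1+\eta)N_s\rceil$. Checkpoint $s$ brings
ticket $j$ to $n_j(s)=\lceil\alpha_jN_s\rceil$ fresh observations and runs
both tests on the main-stage data. The boundary is $b_s(\delta/2)$ in the
\emph{checkpoint version}. In the \emph{three-component version} it is
\[
 \min\{b_s(\delta/6),\ \log(6/\delta)+R_0,\ \log(6/\delta)+R_\pi\},
\]
where $\pi$ is the product of beta laws obtained by updating the uniform prior
with the pilot data. Both boundaries are at most $b_s(\delta/6)$.

\paragraph{Pooled rescue.}
Optionally, after each round or checkpoint, both tests are also run on all
observations collected so far, with boundary $\log(2/\delta)+R_0$.

\subsection{The theorem}
Write $C_\tau=C_{\rm pilot}+C_{\rm main}$. Parts (i) and (iii) below
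constitute Theorem~10.4 of SSE, and part (ii) is a quantitative form.

\begin{theorem}[Joint efficiency]\label{thm:main}
Fix $r\ge1$, positive costs $c_j$, $\rho\in[0,1/2)$ and $a_0\in(0,1/2)$. The
following hold for both versions of the policy, with or without pooled rescue.
\begin{enumerate}
\item[(i)] The policy is globally honest, and $\E C_\tau<\infty$ at every
strict $\theta$.
\item[(ii)] There are $g_0,t_0>0$, depending only on $(r,c,a_0)$, with the
following property. If $\theta\in[a_0,1-a_0]^r$, $P(\theta)=0$, $g\le g_0$ and
$t:=(H/L)^{1/8}\le t_0$, then $D=D(\theta)$ satisfies
\[
 L-K\sqrt L\le D\,\E C_\tau\le(1+Kt)L,\qquad
 D\,\E C_{\rm pilot}\le KL^{1/4}H^{3/4}.
\]
\item[(iii)] Let $L\to\infty$ and $g_L\downarrow0$ with
$\log\{e+\log(1/g_L)\}=o(L)$. Let $\theta_L\in[a_0,1-a_0]^r$ satisfy
$P(\theta_L)=0$, and let $D_L$ be the root at $(\theta_L,g_L)$. Then
\[
 D_L\E C_\tau/L\to1,\qquad
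 \E C_{\rm pilot}=O(L^{1/4}H^{3/4}/D_L)=o(L/D_L).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Draw the pilot and main observations from independent infinite streams, with
last exit times $\nu$ and $\nu'$. Since $\bar c$ lies between the smallest and
largest price, $\alpha_j\ge\kappa/K$. For $T\ge0$, the first $2^k$ above $T$
is at most $2T+1$. The first $N_s$ above $T$ is at most $(1+\eta)T+16$, and
the main cost at that checkpoint is at most
\begin{equation}\label{eq:overshoot}
 \bar cN_s+\sum_jc_j\le(1+\eta)\bar cT+K .
\end{equation}
Pooled rescue can only stop the policy earlier, so we ignore it in upper
bounds on cost.

\smallskip
\textbf{Honesty and finite expected cost.}
Proposition~\ref{prop:coverage}(a), applied to all observations at risk
$\delta/2$, covers every pilot test and pooled test. Conditionally on the
pilot, the main counts and the prior $\pi$ are fixed. The same proposition
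then covers the main tests at risk $\delta/2$, or three times $\delta/6$. This
proves honesty.

Fix $\varepsilon$, $\delta$ and a strict $\theta$. By continuity, there is
$u>0$ such that the union of $I(x)$ over $\|x-\theta\|\le2u$ has length at
most $2\varepsilon$. The boundaries grow at most logarithmically in $2^k$ and
$N_s$. Hence there is a deterministic $T$ such that all rectangle radii are at
most $u$ when $2^k>T$ or $N_s>T$, respectively. The rectangle test therefore
returns once $2^k>T+\nu(u)$ in the pilot, or once $N_s>T+K\nu'(u)/\kappa$ in
the main stage. Lemma~\ref{lem:exit} completes the proof of (i).

\smallskip
\textbf{Scales and boundaries.}
For (ii), relabel the tickets so that $\theta_1=1/2$. By
Proposition~\ref{prop:root}, we can choose $g_0$ so that every root $D(p)$ is
at most $a_0^2/9$. The lower bound is then Proposition~\ref{prop:lower}. Since
$H\ge\sqrt L$, we have $t\ge L^{-1/16}$. A small $t_0$ thus forces $L$ to be
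large, and
\begin{equation}\label{eq:scales}
 \eta=L^{-1/4}\le\kappa=L^{-1/8}\le t,\qquad
 1\le q=t^{-2},\qquad q/\kappa\le L^{1/4}\le H\le tL .
\end{equation}
For $n\ge1$, the inequality $1+\log y\le y$ at $y=Dn/L$ gives
$1+\log n\le Dn/L+\log(L/D)$. As $\log(a+b)\le a+\log(1+b)$ for $a,b\ge0$,
\[
 \log(1+\log n)\le Dn/L+\log\{1+\log(L/D)\}\le Dn/L+KH ,
\]
where the last step uses $D\ge g^2/(2c_1)$. Now $k+2\le2(1+\log2^k)$ and
$s+2\le2(1+\log N_s)/\eta$. Also $1/\lambda\le1+2/L\le2$, so that
$b_s(\delta/6)\le L+K\log L+4\log(s+2)$. Therefore
\begin{equation}\label{eq:linear}
 h_k\le KH+3\cdot2^kD/L,\qquad b_s(\delta/6)\le L+KH+4N_sD/L .
\end{equation}
Every pilot round considered below has $2^kD(p)\ge1$ for some $p$, and hence
$2^k\ge9/a_0^2$. Its clipping interval contains each $\theta_j$, so
$\|p^{(k)}-\theta\|\le\|\widehat\theta^{(k)}-\theta\|$.

\smallskip
\textbf{Cost of the pilot.}
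By Lemma~\ref{lem:transfer}, $J_*\ge D/2$ on the ball
$U=\{p:\|p-\theta\|\le t\sqrt D\}$ when $t_0$ is small. Since $J_*$ vanishes
on $\B$, it follows that $|P|<g$ on $U$. Consider a round with
\[
 2^k>\nu(t\sqrt D/2)+K_1qH/D ,
\]
where $K_1$ is a large constant. Then $\|p^{(k)}-\theta\|\le t\sqrt D/2$.
Doubling $p_1^{(k)}-1/2$ doubles the product and keeps the point in $U$, so
$|P(p^{(k)})|<g/2$. By \eqref{eq:linear} and $q/L\le t$,
\[
 qh_k\le KqH+3t\,2^kD\le2^kD/2\le2^kD(p^{(k)}).
\]
Thus \eqref{eq:trigger} holds. Consequently
$C_{\rm pilot}\le K\{\nu(t\sqrt D/2)+qH/D\}$, and Lemma~\ref{lem:exit} gives
\begin{equation}\label{eq:pilot}
 D\,\E C_{\rm pilot}\le K(t^{-2}+qH)\le KqH=KL^{1/4}H^{3/4}=Kt^6L .
\end{equation}

\smallskip
\textbf{Information of the frozen allocation.}
Let $A$ be the event that the main stage begins, and on $A$ put
$G=J_w(\theta)$. Whatever the pilot data, $w\ge(\kappa/r)w^*(\theta)$. Hence
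\eqref{eq:monotone} gives
\begin{equation}\label{eq:floor}
 \kappa D/r\le G\le D .
\end{equation}
Let $\mathcal E$ be the event that
$\|\widehat\theta^{(k)}-\theta\|^2\le h_k/2^k$ for all $k$. By
\eqref{eq:hoeffding} and Pinsker's inequality,
$\Pp(\mathcal E^c)\le\sum_k2re^{-2h_k}\le e^{-H}$. On $A\cap\mathcal E$, let
$k$ be the last pilot round and put
$d=D(p^{(k)})=J_*(p^{(k)})=J_{\widehat w}(p^{(k)})$. By \eqref{eq:trigger},
$\|p^{(k)}-\theta\|\le\sqrt{d/q}=t\sqrt d$. Lemma~\ref{lem:transfer}, applied
to $J_*$ and to $J_{\widehat w}$, yields
\[
 D\le(1+Kt)d,\qquad G\ge(1-\kappa)J_{\widehat w}(\theta)\ge(1-Kt)d .
\]
Using \eqref{eq:floor} outside $\mathcal E$, we conclude that
\begin{equation}\label{eq:design}
 \E[D/G;A]\le1+Kt+re^{-H}/\kappa\le1+Kt .
\end{equation}

\smallskip
\textbf{Cost of the main stage.}
Condition on the pilot streams, with any outcome in $A$. If
$N_s>K\nu'(t\sqrt G)/\kappa$, every count exceeds $\nu'(t\sqrt G)$, so the
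main sample means satisfy $\|\widehat\theta-\theta\|\le t\sqrt G$. Since
$n_j(s)\ge\bar cN_sw_j/c_j$, Lemma~\ref{lem:transfer} with $d=G$ gives
\[
 Z\ge\bar cN_sJ_w(\widehat\theta)\ge(1-Kt)\,\bar cN_sG .
\]
By \eqref{eq:floor} and \eqref{eq:scales}, $D/L\le rG/(\kappa L)\le rtG$.
Hence \eqref{eq:linear} bounds the boundary by $(1+Kt)L+Kt\,\bar cN_sG$. The
zero test therefore returns as soon as
\[
 N_s>\frac{(1+Kt)L}{\bar cG}+\frac{K\nu'(t\sqrt G)}\kappa .
\]
Combining \eqref{eq:overshoot}, Lemma~\ref{lem:exit} and \eqref{eq:scales},
\[
 \E(C_{\rm main}\mid\text{pilot})
 \le\frac{(1+Kt)L}G+\frac K{\kappa t^2G}+K\le\frac{(1+Kt)L}G .
\]
Multiply by $D$, integrate over $A$ using \eqref{eq:design}, and add
\eqref{eq:pilot}. This proves (ii). Under the hypotheses of (iii) we have
$H=o(L)$, so $t\to0$, and (iii) follows from (ii).
\end{proof}

\section{Discussion and conclusions}
Table~\ref{tab:comparison} compares the two proofs. After
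Proposition~\ref{prop:root}, the formula for the weights is never used again.
All that matters is that $\widehat w$ is optimal at the pilot estimate.
Likewise, the rectangle test is used for termination at general strict
instances but plays no part in the efficiency bound. An inaccurate pilot loses
at most a factor $r/\kappa$ of information by \eqref{eq:floor}, and the same
analysis of the zero test still applies.

\begin{table}[ht]
\centering\small
\caption{Steps in the proof of Theorem~10.4 of SSE and their replacements.
The inverse-KL formula and the coverage bounds are common to both proofs.}
\label{tab:comparison}
\smallskip
\begin{tabular}{p{0.56\linewidth}p{0.36\linewidth}}
\toprule
Step in SSE & Here\\
\midrule
Stability of each weight (Lemma~C.2), and the bound $w_j\gtrsim\sqrt D$
 & Not needed\\
Stability of the root and of the statistic, and the contained cube
 (Lemmas~C.2--C.4) & Lemma~\ref{lem:transfer}\\
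Cost of the rectangle fallback after an inaccurate pilot
 & Inequality \eqref{eq:floor}\\
Monotone boundary envelope and a tail sum for each case
 & Inequality \eqref{eq:linear} and Lemma~\ref{lem:exit}\\
Capped likelihood bound (Lemma~C.1) and elasticity of the root
 & Proposition~\ref{prop:lower}\\
\bottomrule
\end{tabular}
\end{table}

As in SSE, the theorem concerns the uncapped policy in exact arithmetic, with
fixed dimension and prices, and its efficiency statement requires a vanishing
product. We do not claim that the rate $(H/L)^{1/8}$ is sharp or that the
iterated-logarithm condition is necessary.

\end{document}
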